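# A Scale-Independent Multi-Objective Actor-Critic for Nonnegative Rewards: Global Convergence and Near-Optimal Simulator Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference-free learner with several objectives should return the same policy whatever units the rewards are measured in. We give such an algorithm for finite-horizon Markov decision processes with nonnegative rewards. It has one scalar critic, a nonparametric multiplicative actor and no learning rate.

With an exact critic, $A$ actions and horizon $T$, its $K$-th policy is within $2T\log A/K$ of the best logarithmic Nash welfare. This holds on any Borel state space and for any number of objectives.

With a simulator and $S$ states, it approximates the Nash returns to mean relative error $\varepsilon$ using $O(T^2(SA\sigma^2+\nu)\log A/\varepsilon^2)$ samples. Here $\sigma^2\le\nu$ are dimensionless second moments under a Nash policy, and they enter the algorithm only through the batch sizes. The rewards may be unknown and unbounded. Over problems with a given, sufficiently large bound on $\nu$, this sample size is minimax optimal for small $\varepsilon$, up to the factor $\log A$.

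In finite problems with finite reward variances and growing batches, the last iterate converges almost surely to a single Pareto-optimal trajectory law.

## 1 Introduction

When objectives are measured in unrelated units, the weights of a linear scalarization have no natural values. Amidzadeh (2023) therefore asks for a single-policy actor-critic that needs no preferences, is insensitive to reward scales and converges to a Pareto solution. His MO-A2C follows the minimum-norm convex combination of the policy gradients. However, this direction depends on the scales: for gradients $(1,0)$ and $(0,c)$ it is proportional to $(c,1)$. The analysis also assumes strongly convex policy losses, which bounded returns cannot give on an unbounded parameter space.

A natural scale-independent target is the policy that maximizes the product of the expected returns (Nash, 1950). Mandal and Gan (2022) axiomatize this choice for reinforcement learning and bound the regret of a model-based method. However, their bound concerns the additive error in the product and is exponential in the number of objectives. Zhou et al. (2022) obtain a rate $\tilde O(1/K)$ with exact gradients. However, they replace each logarithm by $\log(\delta+\cdot)$, and their constant grows as $\delta^{-2}$. Ganesh and Aggarwal (2026) obtain sample complexity $\tilde O(\varepsilon^{-2})$ for concave scalarizations without a simulator. However, they assume a nondegenerate Fisher matrix and, for the logarithm, a positive floor on all returns. Their constants also grow with the number of objectives. Wu et al. (2021) and Wang (2026) study the different task of learning for all linear preferences at once.

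Our actor belongs to an older family. For one objective it is a shifted form of reward-weighted regression (Dayan and Hinton, 1997; Peters and Schaal, 2007). Štrupl et al. (2022) prove global convergence of that method, and Brun and Sun (2026) give rates for a related single-objective update. For one decision and many objectives, it is a shifted form of the portfolio algorithm of Cover (1984), whose rate $\log A/K$ is known (Zhao, 2021; Chu and Li, 2026). Proportional response in Fisher markets is a similar one-step case (Birnbaum et al., 2011). These analyses do not cover several objectives together with controlled dynamics, where the welfare is not concave in the policy.

In this paper, we treat that case, with both exact and sampled critics. The main observation is that the *geometric mean of the critics* satisfies an approximate Bellman inequality, and so certifies global optimality. We make three contributions.

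(1) For nonnegative rewards and an exact critic, we prove a last-iterate rate that is free of the reward scales, the number of objectives and the number of states. Continuous actions are allowed, against comparators of bounded density.

(2) Given a simulator, we construct a self-normalized critic that needs no bound on any reward, and prove convergence in mean at an explicit rate. In finite problems with finite reward variances and growing batches, we also prove almost sure convergence of the last iterate.

(3) We prove a sample lower bound that matches the upper bound up to $\log A$, over finite problems with a given bound on the relative second moment.

**Notations**: Vectors are bold and logarithms are natural. $\mathbb E^\pi$ is expectation over a trajectory of the policy $\pi$, and $\mathbb E$ is expectation over the algorithm's samples. For a kernel $P$, we write $Pf(s,a)=\int f\,dP(\cdot|s,a)$. We set $0/0=0$.

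## 2 Background

### 2.1 Multi-Objective Markov Decision Process

The state and action spaces are Borel, the horizon is $T$, and the initial state $s_1$ is fixed. A random initial state can be modeled by one extra step. At time $t$, a kernel $P_t(\cdot|s_t,a_t)$ generates a reward vector $\mathbf x_t\in\mathbb R^r$ and the next state $s_{t+1}$. Any discounting is absorbed into the rewards.

Policies $\pi=(\pi_t)_{t\le T}$ are Markov and may be randomized. The returns and their means are

$$G_j=\sum_{t=1}^T x_{t,j},\qquad J_j(\pi)=\mathbb E^\pi G_j,\qquad j=1,\dots,r.$$

Fix an initial policy $\pi^0$. For $A\ge2$, let

$$\Pi_A=\{\pi:\ \pi_t(\cdot|s)\le A\,\pi^0_t(\cdot|s)\ \text{ for all } t,s\}.$$

With $A$ actions and uniform $\pi^0$, this class contains every policy. With actions in $[0,1]^d$ and uniform $\pi^0$, the choice $A=\delta^{-d}$ admits policies that are uniform on state-dependent cubes of side $\delta$.

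A *finite problem* has $S$ states, $A$ actions and uniform $\pi^0$.

### 2.2 Nash Welfare

For nonnegative rewards, the logarithmic Nash welfare is

$$W(\pi)=\frac1r\sum_{j}\log J_j(\pi).$$

Rescaling the rewards only adds a constant to $W$. For a comparator $\pi$ with positive returns, we also use the *mean relative error*

$$D_\pi(\pi')=1-\frac1r\sum_j\sqrt{J_j(\pi')/J_j(\pi)}.$$

In a finite problem, the attainable return vectors form a polytope (Puterman, 1994). If it contains a positive vector, the welfare has a unique maximizing vector $\mathbf J^*$, which is Pareto optimal. We call any policy $\pi^*$ attaining it a *Nash policy*, and write $D=D_{\pi^*}$. First-order optimality gives

$$\frac1r\sum_j\frac{J_j(\pi)}{J_j^*}\le1\qquad\text{for every }\pi. \tag{1}$$

Moreover,

$$2D(\pi)=\Big[1-\frac1r\sum_j\frac{J_j(\pi)}{J^*_j}\Big]+\frac1r\sum_j\Big(\sqrt{\frac{J_j(\pi)}{J_j^*}}-1\Big)^2 .$$

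Both terms are nonnegative. Thus $2D(\pi)$ bounds a mean-square distance to $\mathbf J^*$. By (1), it also bounds the average relative gain $\frac1r\sum_j(J_j(\pi')-J_j(\pi))/J_j^*$ of any policy $\pi'$ that Pareto dominates $\pi$.

## 3 Multi-Objective Multiplicative Actor-Critic Algorithm

We call the algorithm *MO-MAC*. Iteration $k$ evaluates $\pi^k$ for a scalar reward $\varphi^k$ and then updates it.

### 3.1 MO-Critic Agent

The critic runs the backward recursion

$$V^k_{T+1}=1,\qquad Q^k_t=\hat P^k_t\big[\varphi^k(\mathbf x)+V^k_{t+1}(s')\big],\qquad V_t^k(s)=\int Q_t^k(s,a)\,\pi_t^k(da|s). \tag{2}$$

The terminal value keeps all critic values at least one.

The **exact critic** uses $\hat P_t^k=P_t$ and

$$\varphi^k(\mathbf x)=\mathbf w^k\cdot\mathbf x,\qquad w_j^k=\frac1{rJ_j(\pi^k)}. \tag{3}$$

The **sampled critic** runs $n$ independent episodes of $\pi^k$. With $Z_j^k$ the sum of their $j$-th returns, it uses

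$$\varphi^k(\mathbf x)=\frac nr\sum_j\frac{x_j}{Z_j^k+Tx_j}. \tag{4}$$

The term $Tx_j$ takes the place of a prior bound on the reward. It gives $0\le\varphi^k\le n/T$, so that $1\le Q^k_t,V^k_t\le1+n$. In a finite problem, $\hat P_t^k(\cdot|s,a)$ is the empirical law of $m$ fresh simulator draws from $P_t(\cdot|s,a)$.

### 3.2 MO-Actor Agent

The actor multiplies each action probability by one plus its relative advantage:

$$\pi_t^{k+1}(da|s)=\frac{Q_t^k(s,a)}{V_t^k(s)}\,\pi_t^k(da|s). \tag{5}$$

> **Algorithm 1: MO-MAC.** For $k=0,\dots,K-1$:
> 1. Form $\varphi^k$ by (3) or (4).
> 2. Compute $Q^k$ and $V^k$ by (2).
> 3. Compute $\pi^{k+1}$ by (5).

Multiplying the $j$-th reward by any $c_j>0$ leaves the values of (3) and (4) unchanged. Hence the whole sequence of policies is scale-independent, on every sample path.

## 4 Convergence Analysis of MO-MAC Algorithm

**Assumption 1** (in force throughout): The rewards are nonnegative, their conditional means are bounded, and $J_j(\pi^0)>0$ for every $j$.

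The bound on the means appears in neither the algorithm nor the results. In a finite problem, the last condition only excludes objectives whose return is zero under every policy. Update (5) preserves null sets, so every $J_j(\pi^k)$ is positive.

**Assumption 2** (for Theorem 4.2): Each $\hat P_t^k$ is a jointly measurable random probability kernel. It is drawn independently of the past, the current episodes and the other kernels, and its law does not depend on $k$. For every bounded measurable $f$ and every $(s,a)$,

$$\mathbb E[\hat P_t^kf]=P_tf,\qquad \operatorname{Var}(\hat P_t^kf)\le\frac1m\big(P_t(f^2)-(P_tf)^2\big).$$

Empirical kernels satisfy Assumption 2. It can also be met in continuous problems where every $P_t(\cdot|s,a)$ is a known convex combination of the kernels at $d$ anchor pairs (cf. Yang and Wang, 2019). There one draws $m$ samples per anchor and takes the same combination. If the coefficients are $\psi_i$, the variance is $\sum_i\psi_i^2\operatorname{Var}_i(f)/m$, which meets the bound by the law of total variance.

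**Theorem 4.1.** *With the exact critic, $W(\pi^k)$ is nondecreasing. For every $K\ge1$ and $\pi\in\Pi_A$,*

$$W(\pi)-W(\pi^K)\le\frac{2T\log A}{K}.$$

*Moreover, the returns $\bar J_j=\frac1K\sum_{k<K}J_j(\pi^k)$ of the uniform mixture of the iterates satisfy*

$$\frac1r\sum_j\frac{J_j(\pi)}{\bar J_j}\le A^{2T/K}.$$

*Proof.* See Appendix B. ∎

The second bound is approximate proportional fairness. In particular, the mixture gives every objective at least a fraction $A^{-2T/K}/r$ of its own optimum over $\Pi_A$.

For the sampled critic, define two dimensionless moments of a comparator $\pi$ with positive returns:

$$\sigma^2(\pi)=\mathbb E^\pi\Big[\Big(\frac1r\sum_j\frac{G_j}{J_j(\pi)}\Big)^2\Big],\qquad \nu(\pi)=\frac Tr\sum_{j}\sum_t\frac{\mathbb E^\pi[x_{t,j}^2]}{J_j(\pi)^2}.$$

Cauchy–Schwarz and nonnegativity give $1\le\sigma^2\le\nu\le rT\sigma^2$.

**Theorem 4.2.** *With the sampled critic and under Assumption 2, for all $K,m,n\ge1$ and every $\pi\in\Pi_A$ with positive returns,*

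$$\frac1K\sum_{k<K}\mathbb E\,D_\pi(\pi^k)\le\frac{2T\log A}{K}+\frac{8\sigma^2(\pi)}m+\frac{12\nu(\pi)}n .$$

*Proof.* See Appendix C. ∎

Only the comparator's moments appear. Other policies, including the iterates, may have infinite reward variance.

**Corollary 4.1.** *Consider a finite problem with a simulator. Let $\sigma^2$ and $\nu$ be finite upper bounds on the two moments of some Nash policy, and let $0<\varepsilon\le1$. With suitable $K,m,n$, a uniformly chosen iterate $\hat\pi$ satisfies $\mathbb ED(\hat\pi)\le\varepsilon$ after*

$$O\Big(\frac{T^2(SA\sigma^2+\nu)\log A}{\varepsilon^2}\Big)$$

*sampled transitions. With $d$ anchors, the same holds with $d$ in place of $SA$, for $D_\pi$ and any $\pi\in\Pi_A$ with positive returns obeying the moment bounds.*

*Proof.* Take $K=\lceil6T\log A/\varepsilon\rceil$, $m=\lceil24\sigma^2/\varepsilon\rceil$ and $n=\lceil36\nu/\varepsilon\rceil$. The algorithm uses $KT(SAm+n)$ transitions, or $KT(dm+n)$ with anchors. ∎

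The size of the model multiplies only $\sigma^2$, the moment of the *combined* return. The rarity of individual objectives enters additively, through $\nu$. For example, if each episode pays one unit to one uniformly chosen objective, then $\sigma^2=1$ although $\nu=rT$.

**Theorem 4.3.** *Consider a finite problem. Use either the exact critic, or the sampled critic with square-integrable rewards and deterministic batch sizes such that*

$$\sum_k\Big(\frac1{n_k}+\frac{n_k^2}{m_k}\Big)<\infty.$$

*Then, almost surely, the trajectory law of $\pi^k$ converges in total variation to that of a possibly random Nash policy. In particular, $\mathbb ED(\pi^k)\to0$.*

*Proof.* See Appendix D. ∎

## 5 Evaluation over Hard Problems

### 5.1 Number of Iterations

The rate in Theorem 4.1 is sharp for MO-MAC up to a constant. Let $K\ge T\log A$ and $\zeta=T\log A/(2K)$. Take one state and one objective, where one action pays $1$ and the others pay $1-\zeta$.

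Since $w^k\le2/T$, each update multiplies the odds of the best action against any other by at most $1+2\zeta/T$. After $K$ updates these odds are at most $A$. The other actions then retain probability at least $(A-1)/(2A-1)\ge1/3$. The welfare gap is therefore at least $\zeta/3=T\log A/(6K)$.

### 5.2 Number of Samples

**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $S,A\ge2$, $T\ge4$, $r\ge1$, $\kappa\ge16$ and $0<\varepsilon\le1/128$. Suppose an algorithm makes at most $q$ adaptive simulator queries and returns a Markov policy $\hat\pi$. If $\mathbb ED(\hat\pi)\le\varepsilon$ on every finite problem of these dimensions that has a Nash policy with $\nu\le\kappa$, then*

$$q\ge c\,\frac{\kappa SAT^2}{\varepsilon^2}.$$

*Proof.* See Appendix E. ∎

Since $\sigma^2\le\nu$, Corollary 4.1 attains this bound up to $\log A$. The hard problems have identical objectives with known rewards. Thus, on this class, conflicting objectives of unknown scales cost at most a factor $O(\log A)$ more than one known objective.

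## 6 Conclusion

For nonnegative rewards, one multiplicative actor-critic achieves exact scale independence, global convergence and near-minimax simulator complexity, with no convexity assumption on the policy losses.

The results have limits. The sample bounds require a simulator, and they control $D$, which is weaker than the welfare gap. The actor is nonparametric, so neural actors are not covered. The target is invariant to rescaling the rewards but not to shifting them.

# SUPPLEMENTARY MATERIAL

## A Three Lemmas Needed for the Theorems

**Lemma A.1.**

*(i) Let $\lambda$ be a fixed finite measure and $f$ a positive random function such that the logarithms below are integrable. Then*

$$\int e^{\mathbb E\log f}\,d\lambda\le \exp\Big(\mathbb E\log\int f\,d\lambda\Big).$$

*(ii) If $X\ge1$ is bounded, then $\mathbb E\log X\ge\log\mathbb EX-\operatorname{Var}(X)/\mathbb EX$. Consequently,*

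$$\mathbb EX-\operatorname{Var}(X)\le e^{\mathbb E\log X}\le\mathbb EX.$$

*Proof.* (i) This is a form of Hölder's inequality. For $g=f/\int f\,d\lambda$, Jensen's inequality gives $e^{\mathbb E\log g}\le\mathbb Eg$, and $\mathbb Eg$ integrates to one.

(ii) Put $u=X/\mathbb EX$. Then $\log u\ge(u-1)-(u-1)^2/u$ and $1/u\le\mathbb EX$. Taking expectations gives the first claim. The rest follows from $e^{-y}\ge1-y$ and Jensen's inequality. ∎

For either critic, define the deterministic geometric means

$$\bar Q_t=\exp\Big(\frac1K\sum_{k<K}\mathbb E\log Q_t^k\Big),\qquad \bar V_t=\exp\Big(\frac1K\sum_{k<K}\mathbb E\log V_t^k\Big).$$

Entropic policy updates are known to average their critics arithmetically (Vieillard et al., 2020; see also Li et al., 2022). The next lemma is the multiplicative counterpart, and its bound does not involve the size of the critic.

**Lemma A.2.** *For every $\pi\in\Pi_A$ and all $t,s$,*

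$$\int\bar Q_t(s,a)\,\pi_t(da|s)\le A^{1/K}\bar V_t(s).$$

*Proof.* By (5), $\prod_{k<K}Q_t^k/V_t^k$ is the density of $\pi_t^K$ with respect to $\pi_t^0$. By Jensen's inequality, $(\bar Q_t/\bar V_t)^K$ is at most the expectation of this density. It therefore has integral at most $1$ under $\pi_t^0(\cdot|s)$, and at most $A$ under $\pi_t(\cdot|s)$. Apply Jensen's inequality to the $K$-th power. ∎

**Lemma A.3.** *Use the sampled critic with independent unbiased kernels. Fix numbers $J_j>0$ and set*

$$v_j^k=\min\Big\{8,\frac{nJ_j}{Z_j^k}\Big\},\qquad \tilde x_j=\frac{x_j}{1+8Tx_j/(nJ_j)},$$

*with $v_j^k=8$ if $Z_j^k=0$. Then:*

*(i) $\varphi^k(\mathbf x)\ge\sum_j v_j^k\tilde x_j/(rJ_j)$.*

*(ii) $\mathbb E[\log v_j^k\mid\pi^k]\ge2\big(1-\sqrt{J_j(\pi^k)/J_j}\big)$.*

*(iii) $\mathbb E[V_1^k(s_1)\mid\pi^k]\le2$.*

*Proof.* (i) Substitute $Z_j^k\le nJ_j/v_j^k$ in (4), and then use $v_j^k\le8$.

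(ii) Put $u=Z_j^k/(nJ_j)$. Both $\log8$ and $-\log u$ are at least $2(1-\sqrt u)$. Concavity of the square root gives the claim. Also, $\log v_j^k$ is integrable, because $v_j^k\le8$ and $\mathbb EZ_j^k<\infty$.

(iii) Condition on $\pi^k$ and $\mathbf Z^k$. Backward induction shows that the mean of $V_1^k(s_1)$ is $1+\mathbb E^{\pi^k}\sum_t\varphi^k(\mathbf x_t)$, computed on a new independent episode. The map $y\mapsto y/(Z_j^k+Ty)$ is concave on $[0,\infty)$, including when $Z_j^k=0$. Hence

$$\sum_t\frac{x_{t,j}}{Z_j^k+Tx_{t,j}}\le\frac{G_j}{Z_j^k+G_j}.$$

Given $\pi^k$, the new episode and the $n$ old ones are exchangeable. The right side therefore has conditional mean at most $1/(n+1)$. Multiply by $n/r$ and sum over $j$. ∎

## B Proof of Theorem 4.1

**Monotonicity.** This step is the classical expectation-maximization argument (Baum and Eagon, 1967). Put $\ell_t=\log\big(Q_t^k(s_t,a_t)/V_t^k(s_t)\big)$, which is bounded. A change of measure gives

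$$J_j(\pi^{k+1})=\mathbb E^{\pi^k}\sum_tx_{t,j}\,e^{\ell_1+\dots+\ell_t}.$$

Apply Jensen's inequality to the probability measure on pairs (trajectory, $t$) with weights $x_{t,j}/J_j(\pi^k)$. Averaging over $j$ gives

$$W(\pi^{k+1})-W(\pi^k)\ge\sum_t\mathbb E^{\pi^k}\Big[\ell_t\sum_{i\ge t}\mathbf w^k\cdot\mathbf x_i\Big]=\sum_t\mathbb E^{\pi^k}\big[(Q_t^k-1)\ell_t\big].$$

Given $s_t$, the ratio $Q_t^k/V_t^k$ has mean one. Thus $Q_t^k\ell_t$ has nonnegative conditional mean, and $\ell_t$ has nonpositive conditional mean. The right side is therefore nonnegative.

**The certificate.** Let $\bar w_j=(\prod_{k<K}w_j^k)^{1/K}$, and fix $(t,s,a)$. Let $\lambda$ be the measure on the disjoint union of $\{1,\dots,r\}$ and the state space that gives mass $P_tx_j$ to $j$ and equals the next-state law on states.

Apply Lemma A.1(i) to the function with values $w_j^k$ and $V_{t+1}^k(s')$, where $k$ is uniform on $\{0,\dots,K-1\}$. This gives

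$$\bar Q_t\ge P_t[\bar{\mathbf w}\cdot\mathbf x+\bar V_{t+1}].$$

Together with Lemma A.2, backward induction from $\bar V_{T+1}=1$ yields

$$1+\mathbb E^\pi\Big[\sum_{i\ge t}\bar{\mathbf w}\cdot\mathbf x_i\,\Big|\,s_t=s\Big]\le A^{(T-t+1)/K}\,\bar V_t(s).$$

By (3), $V_1^k(s_1)=2$ for every $k$. Hence

$$\sum_j\bar w_jJ_j(\pi)\le2A^{T/K}-1\le A^{2T/K}. \tag{6}$$

By the AM–GM inequality over $j$, the left side of (6) is at least $\exp\big(W(\pi)-\frac1K\sum_{k<K}W(\pi^k)\big)$. Monotonicity now gives the first bound. By the AM–GM inequality over $k$, $\bar w_j\ge1/(r\bar J_j)$, which gives the second. ∎

## C Proof of Theorem 4.2

Write $J_j=J_j(\pi)$, and assume $\nu=\nu(\pi)<\infty$, since otherwise there is nothing to prove. Use the notation of Lemma A.3, and note that $\tilde{\mathbf x}$ is bounded. Put

$$d_j=\frac1K\sum_{k<K}\mathbb E\Big[1-\sqrt{J_j(\pi^k)/J_j}\Big],\qquad \bar D=\frac1r\sum_jd_j.$$

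We must bound $\bar D$.

**Step 1: deterministic weights.** Define

$$\bar v_j=\exp\Big(\frac1K\sum_{k<K}\mathbb E\log v_j^k\Big),\qquad \omega_j=\frac{\min\{3,\bar v_j\}}{rJ_j}.$$

Lemma A.3(ii) gives $\bar v_j\ge e^{2d_j}\ge1+2d_j$. Since $d_j\le1$,

$$\sum_j\omega_jJ_j\ge1+2\bar D,\qquad 0<\omega_j\le\frac3{rJ_j}. \tag{7}$$

**Step 2: the certificate.** The kernel $\hat P_t^k$ is independent of $(\mathbf v^k,V_{t+1}^k)$, and its law does not depend on $k$. Let $\hat P_t$ be a copy that is independent of the whole run. Lemma A.3(i) gives

$$\mathbb E\log Q_t^k\ge\mathbb E\log\hat P_t\Big[\sum_j\frac{v_j^k\tilde x_j}{rJ_j}+V_{t+1}^k\Big].$$

Average over $k$ and condition on $\hat P_t$. Apply Lemma A.1(i) as in Appendix B, with the randomness now consisting of the uniform index $k$ and the run. Since $\omega_j\le\bar v_j/(rJ_j)$, we obtain

$$\log\bar Q_t\ge\mathbb E\log\hat P_t\big[\boldsymbol\omega\cdot\tilde{\mathbf x}+\bar V_{t+1}\big]. \tag{8}$$

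The integrand in (8) is deterministic. This is why no union bound over weights, policies or objectives is needed.

Define $U_{T+1}=1$ and

$$U_t(s)=\int\exp\Big(\mathbb E\log\hat P_t[\boldsymbol\omega\cdot\tilde{\mathbf x}+U_{t+1}](s,a)\Big)\,\pi_t(da|s).$$

These functions are bounded and at least one. By (8), Lemma A.2 and backward induction, $U_t\le A^{(T-t+1)/K}\bar V_t$. Jensen's inequality and Lemma A.3(iii) give $\bar V_1(s_1)\le2$. Therefore

$$U_1(s_1)\le2A^{T/K}. \tag{9}$$

**Step 3: the sampling loss.** We use a total-variance argument in the spirit of Azar et al. (2013). Along a trajectory of $\pi$, let $\mathcal F_t$ be the history up to $s_t$, and set

$$Y_t=\sum_{i<t}\boldsymbol\omega\cdot\tilde{\mathbf x}_i+U_t(s_t).$$

Apply Lemma A.1(ii) and Assumption 2 at each action, and then average over the action. The mean of the conditional variances is at most the total variance, so

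$$0\le\mathbb E^\pi[Y_{t+1}|\mathcal F_t]-Y_t\le\frac{\operatorname{Var}^\pi(Y_{t+1}|\mathcal F_t)}m\le\frac{\mathbb E^\pi[Y_{t+1}^2|\mathcal F_t]-Y_t^2}m.$$

The last inequality uses the first one and $Y_t\ge0$. By (7), $Y_{T+1}\le1+\frac3r\sum_jG_j/J_j$. Taking expectations and summing over $t$ gives

$$\mathbb E^\pi Y_{T+1}-U_1(s_1)\le\frac{\mathbb E^\pi Y_{T+1}^2}m\le\frac{7+9\sigma^2}m\le\frac{16\sigma^2}m. \tag{10}$$

**Step 4: the clipping loss.** We have $\tilde x_j\ge x_j-8Tx_j^2/(nJ_j)$. Hence (7) gives

$$\mathbb E^\pi Y_{T+1}\ge2+2\bar D-\frac{24\nu}n. \tag{11}$$

Combining (9), (10) and (11),

$$\bar D\le A^{T/K}-1+\frac{8\sigma^2}m+\frac{12\nu}n.$$

If $K\ge T\log A$, then $A^{T/K}-1\le2T\log A/K$. Otherwise the theorem holds because $\bar D\le1$. ∎

## D Proof of Theorem 4.3

We use a value-weighted version of the divergence argument of Csiszár and Tusnády (1984).

Let $w_j^*=1/(rJ_j^*)$. Let $Q^*$ and $V^*$ be the optimal value functions for the reward $\mathbf w^*\cdot\mathbf x$ with terminal value one. By (1), $V_1^*(s_1)=2$, and every Nash policy $\pi^*$ is optimal for this reward. Thus $Q_t^*(s_t,a_t)=V_t^*(s_t)$ almost surely under $\pi^*$, and $\mathbb E^{\pi^*}V_t^*\le2$. Define

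$$\Psi_k(\pi^*)=-\sum_t\mathbb E^{\pi^*}\big[V_t^*(s_t)\log\pi_t^k(a_t|s_t)\big]\ge0.$$

By (5),

$$\Psi_k-\Psi_{k+1}=\sum_t\mathbb E^{\pi^*}\big[V_t^*\log(Q_t^k/V_t^k)\big].$$

**A one-step inequality.** Let $Q$ and $V$ solve (2) for $\pi^k$ and $\varphi^k$ with the true kernels. Suppose that $\varphi^k(\mathbf x)\ge\sum_jw_j^*x_je^{\delta_j(\mathbf x)}$ for some functions $\delta_j$. The log-sum inequality gives

$$Q_t^*\log\frac{Q_t}{Q_t^*}\ge P_t\Big[\sum_jw_j^*x_j\delta_j(\mathbf x)+V_{t+1}^*\log\frac{V_{t+1}}{V_{t+1}^*}\Big].$$

Take expectations under $\pi^*$, use $Q_t^*=V_t^*$, and sum over $t$. The value terms telescope, leaving

$$\sum_t\mathbb E^{\pi^*}\Big[V_t^*\log\frac{Q_t}{V_t}\Big]\ge\sum_{t,j}w_j^*\,\mathbb E^{\pi^*}[x_{t,j}\delta_j(\mathbf x_t)]-2\log\frac{V_1(s_1)}2. \tag{12}$$

**Exact critic.** Take $\delta_j=\log(J_j^*/J_j(\pi^k))$. The right side of (12) equals $W(\pi^*)-W(\pi^k)$. This is at least $2D(\pi^k)$, because $-\log u\ge2(1-\sqrt u)$.

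**Sampled critic.** Apply Lemma A.3 with $J_j=J_j^*$. By part (i), we may take

$$\delta_j(\mathbf x)=\log v_j^k-\frac{8Tx_j}{n_kJ_j^*}.$$

Given $\pi^k$ and $\mathbf Z^k$, the critics $Q^k$ and $V^k$ are unbiased for $Q$ and $V$. By parts (ii) and (iii), the right side of (12) therefore has mean at least $2D(\pi^k)-8\nu(\pi^*)/n_k$, given $\pi^k$.

It remains to replace $Q,V$ by $Q^k,V^k$. Condition on $\pi^k$ and $\mathbf Z^k$. The integrand in (2) lies in $[1,1+n_k]$, and the variance of a convex combination is at most the largest of the variances. The law of total variance therefore gives

$$\max_{s,a}\operatorname{Var}Q_t^k\le \frac{n_k^2}{m_k}+\max_{s,a}\operatorname{Var}Q_{t+1}^k,$$

where the last term is absent for $t=T$. By Lemma A.1(ii), $\mathbb E\log Q_t^k\ge\log Q_t-Tn_k^2/m_k$. Also $\mathbb E\log V_t^k\le\log V_t$.

For both critics, we conclude that

$$\mathbb E[\Psi_{k+1}\mid\pi^0,\dots,\pi^k]\le\Psi_k-2D(\pi^k)+\eta_k.$$

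Here $\eta_k=0$ for the exact critic, and $\eta_k=8\nu(\pi^*)/n_k+2T^2n_k^2/m_k$ for the sampled one. In both cases $\sum_k\eta_k<\infty$.

**Convergence.** The process $\Psi_k+2\sum_{i<k}D(\pi^i)+\sum_{i\ge k}\eta_i$ is a nonnegative supermartingale. Hence, almost surely, $\sum_kD(\pi^k)<\infty$ and $\Psi_k(\pi^*)$ has a finite limit.

The quantity $\Psi_k(\pi^*)$ is linear in the occupancy measure of $\pi^*$. Finitely many Nash occupancy measures span all the others. So, almost surely, the limit exists for all Nash policies simultaneously.

On this event, take a limit point $\pi^\infty$ of $(\pi^k)$. Then $D(\pi^\infty)=0$, so $\pi^\infty$ is a Nash policy. The quantity

$$\sum_t\mathbb E^{\pi^\infty}\Big[V_t^*(s_t)\,\mathrm{KL}\big(\pi_t^\infty(\cdot|s_t)\,\big\|\,\pi_t^k(\cdot|s_t)\big)\Big]$$

differs from $\Psi_k(\pi^\infty)$ by a constant, and so converges. It tends to zero along a subsequence, so its limit is zero. Since $V_t^*\ge1$, it dominates the divergence between the two trajectory laws. Pinsker's inequality gives convergence in total variation. Finally, $0\le D\le1$ gives $\mathbb ED(\pi^k)\to0$. ∎

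## E Proof of Theorem 5.1

We use the standard hidden-action construction (cf. Azar et al., 2013).

**The problems.** Put

$$N=S-1,\qquad L=\lfloor T/2\rfloor-1\ge T/5,\qquad p=\frac4{\kappa L},\qquad \zeta=128\varepsilon\le1.$$

There are $N$ ordinary states and an absorbing goal. The first step moves to a uniform ordinary state.

For each $t\in\{2,\dots,L+1\}$ and each ordinary state $s$, choose a special action $a_{t,s}$ independently and uniformly. It reaches the goal with probability $p(1+\zeta)$, and every other action does so with probability $p$. Otherwise the next state is a uniform ordinary state.

For $t>\lfloor T/2\rfloor$, the state does not change, and every objective pays one per step at the goal. All other rewards are zero.

**Moments and error.** Let $g(\pi)$ be the probability of reaching the goal, and let $g^*$ be its maximum. Since $2pL\le1/2$, the process remains ordinary with probability at least $1/2$ under every policy. Hence $pL/2\le g^*\le2pL$, and

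$$\nu(\pi^*)=\frac{T}{\lceil T/2\rceil\,g^*}\le\frac2{g^*}\le\kappa .$$

Let $e(\pi)$ be the average of $1-\pi_t(a_{t,s}|s)$ over the $NL$ pairs $(t,s)$. Each pair is visited with probability at least $1/(2N)$. Under optimal continuation, a nonspecial action there loses at least $p\zeta/2$ in goal probability. The performance difference identity gives $g^*-g(\pi)\ge pL\zeta e(\pi)/4$. Therefore

$$D(\pi)=1-\sqrt{g(\pi)/g^*}\ge\frac{g^*-g(\pi)}{2g^*}\ge\frac{\zeta e(\pi)}{16}. \tag{13}$$

**Information.** Put $q_0=8q/(NL)$. In any run, at most one eighth of the pairs receive more than $q_0$ queries.

Fix a pair $(t,s)$ and the special actions of all other pairs. Abort the algorithm just before it exceeds $q_0$ queries at this pair. If it is not aborted, draw a guess $\hat a$ from $\hat\pi_t(\cdot|s)$. Let $\mathbb P_a$ be the law of this experiment when $a_{t,s}=a$, and let $\mathbb P_0$ be its law when the pair has no special action. Let $q_a$ count the queries of $(t,s,a)$.

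The divergence of $\mathrm{Ber}(p)$ from $\mathrm{Ber}(p(1+\zeta))$ is at most $2p\zeta^2$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2p\zeta^2\,\mathbb E_0q_a$. By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_a\mathbb P_a(\hat a=a)\le\frac1A+\sqrt{\frac{p\zeta^2q_0}A}.$$

Suppose that $p\zeta^2q_0/A\le1/64$. Averaging over the pairs and the special actions, and including the aborted cases, gives

$$\mathbb E[1-e(\hat\pi)]\le\frac12+\frac18+\frac18.$$

By (13), $\mathbb ED(\hat\pi)\ge\zeta/64=2\varepsilon$ on some problem of the family, which is a contradiction. Hence

$$q>\frac{NLA}{512\,p\zeta^2}=\frac{\kappa NAL^2}{2048\,\zeta^2}\ge c\,\frac{\kappa SAT^2}{\varepsilon^2}.\qquad∎$$
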